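# When Adaptive Sampling Implies Risk Aversion: The Preferences Behind the Hot Stove Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learners who sample an alternative less when it looks bad tend to underestimate it. This hot stove effect is often offered as an explanation of risk aversion, although it seems to fail for skewed payoffs. We measure a learner's attitude to an alternative by the mean subsidy needed to get it chosen. Under logit or greedy choice, this premium is exactly a difference of two explicit certainty equivalents, in every period and for arbitrary payoff distributions. If beliefs are averages, or any concave function of the payoffs, a mean-preserving spread can only lower the certainty equivalent. We also prove a converse. Under every other choice rule in a broad class, an averaging learner has cyclic preferences and is sometimes attracted by added risk. Finally, we show that an optimal Bayesian learner is first risk seeking and then risk averse, and that the two phases cancel exactly in present value.

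## 1. Introduction

What people learn depends on what they choose to try. An alternative that has disappointed is tried less often, so a mistakenly low opinion of it lasts longer than a mistakenly high one. Denrell and March (2001), building on March (1996), called this the hot stove effect. Their main interest was in behavior. Risky alternatives produce the worst disappointments, so a learner who cares only about expected payoffs may come to act as if risk were undesirable. The idea has been used to interpret risk taking in experiments (Erev and Roth, 2014) and among executives (Dittmar and Duchin, 2016).

The effect on beliefs is now known to be general. Denrell (2024) shows, in a two-period model, that avoidance is unnecessary: averages are biased downward for any payoff distribution once poor impressions lead to smaller samples. Nie et al. (2018) and Shin, Ramdas and Rinaldo (2019) establish a negative bias for many bandit algorithms.

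Much less is known about the effect on risk taking. The closest work is Denrell (2007). It derives long-run choice probabilities and shows that a sure thing comes to be preferred to a symmetric gamble with the same mean, even under optimal learning. It also shows that negative skewness can reverse this conclusion. Haupt and Narayanan (2024) obtain a long-run preference for a sure thing over symmetric gambles under ε-greedy sampling. Oyarzun and Sarin (2013) characterize risk-averse rules that adjust choice probabilities directly, without beliefs. These results leave a basic question open. Does a learner who acts on biased beliefs have consistent risk preferences after finitely many trials, when payoffs are arbitrary and all alternatives are uncertain?

This paper answers the question by attaching a subsidy to one alternative and considering the whole curve of choice against subsidy. For logit and greedy choice, the location of this curve is the difference between two certainty equivalents, each depending on one alternative only (Theorem 1). They are risk averse in the sense of Rothschild and Stiglitz (1970) (Theorem 2). Among symmetric rules based on the difference in beliefs, and subject to a mild tail condition, no other rule has either property (Theorem 3). A weaker form of risk aversion survives for many other rules, including Thompson sampling (Theorem 4).

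We then turn to Bayesian learners, with arbitrary priors and likelihoods. A Bayesian who chooses according to the posterior mean demands a nonnegative premium (Theorem 5). One who explores optimally demands a negative premium at first and a positive premium later, with a discounted sum of zero (Theorem 6).

Two of the tools are classical. The representation of choices by exponential clocks is Rubin's construction for reinforced processes (Davis, 1990). Running minima of indices are central to the theory of the Gittins index (Mandelbaum, 1986; Weber, 1992). To our knowledge, the preferences derived from them here, and the characterization in Theorem 3, are new.

## 2. Illustration

Alternative $A$ pays 1 with probability 0.9 and $-9$ with probability 0.1. Alternative $O$ pays zero for sure. A learner observes one payoff of $A$ and then chooses in periods $t=0,1,2,\dots$, always taking the alternative with the higher average. Only the chosen alternative is observed.

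Both means are zero. Yet $A$ is chosen by 90%, 81% and 72.9% of learners in periods 0, 1 and 2. These learners appear to like risk, because most have not yet met the rare loss (compare Hertwig et al., 2004). Choice proportions at equal means therefore cannot support a general theorem about risk aversion.

Now add a known subsidy $c$, positive or negative, to $A$. Let $P_t(c)$ be the probability that $A$ is chosen in period $t$ against a rival $B$. Define the **premium**

$$\pi_t(A,B)=\int_0^\infty\big(1-P_t(c)\big)\,dc-\int_{-\infty}^0P_t(c)\,dc. \tag{1}$$

If every learner has a threshold subsidy above which $A$ is chosen, (1) is the mean threshold. It is the Spearman–Kärber measure of the location of a response curve (see Miller and Ulrich, 2001). We say that $B$ is *preferred* to $A$ in period $t$ if $\pi_t(A,B)>0$.

The premium isolates the effect of adaptive sampling. If $A$ were observed in every period, the threshold would be minus its current average. The premium against $O$ would then be zero, however skewed the payoffs.

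With adaptive sampling, let $x_n$ be the average after $A$ has been chosen $n$ times. Against $O$, it is chosen in period $t$ only if $x_0+c,\dots,x_t+c$ are all positive, ties aside. The threshold is $-\min_{n\le t}x_n$. In period 1 this is $-1$, $4$ or $9$, with probabilities 0.81, 0.09 and 0.10. The premium is thus 0.45.

Let $B$ pay $\pm1$ with equal probabilities. We obtain:

| | $t=0$ | $t=1$ | $t=2$ |
|---|---|---|---|
| $\pi_t(A,O)$ | 0 | 0.45 | 0.735 |
| $\pi_t(B,O)$ | 0 | 0.25 | 0.375 |
| $\pi_t(A,B)$ | 0 | 0.20 | 0.360 |

The third row is the difference between the first two. This is not obvious, because when $A$ and $B$ compete, the amount learned about each depends on the luck of the other.

## 3. Intuition

Think of each alternative as having a clock that rings when the alternative is sampled. Under logit choice with sensitivity $\beta$, an alternative believed to pay $x$ waits a time proportional to $e^{-\beta x}$ for its next ring.

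The waiting time is convex in the belief. An unduly low belief costs more time than an equally inflated belief saves. Variable beliefs therefore slow an alternative down, even if they are correct on average. Under greedy choice this is taken to the extreme, and only the lowest belief matters.

The waiting time is also exponential in the belief. A subsidy multiplies all the waiting times of an alternative by the same factor. The subsidy that lets $A$ keep pace with $B$ is therefore proportional to the logarithm of a ratio of two clock readings. This is a term for $A$ minus a term for $B$.

For other choice rules the second step fails. The harm done by variable beliefs then depends on how many opportunities the alternative gets to overcome them, and that number depends on the rival. The proof of Theorem 3 turns this dependence into a preference cycle.

## 4. General Theorem about Risk Aversion

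Let $x_n$ be the belief about $A$ after it has been chosen $n$ times, excluding the subsidy. Let $y_m$ be the belief about $B$ after it has been chosen $m$ times. Each sequence is determined by that alternative's own experience. The two sequences are independent and their terms are integrable. They are otherwise arbitrary, and may include an exploration bonus that depends on the alternative's own sample size.

After $n$ choices of $A$ and $m$ of $B$, the learner chooses $A$ with probability $p(x_n+c-y_m)$. A **choice rule** is a nondecreasing function $p:\mathbb R\to[0,1]$ such that

$$p(z)+p(-z)=1,\qquad \int_0^\infty\big(1-p(z)\big)\,dz<\infty .$$

These conditions make both integrals in (1) finite. The *logit* rule is $p(z)=1/(1+e^{-\beta z})$ with $\beta>0$. The *greedy* rule has $p(z)=1$ for $z>0$. We write $N_T$ for the number of choices of $A$ in periods $0,\dots,T-1$.

**Theorem 1:** Suppose that choice is logit or greedy. Then, in every period $t$,

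$$\pi_t(A,B)=v_t(B)-v_t(A),$$

where

$$v_t(A)=-\frac1\beta\,E\Big[\log\sum_{n=0}^tW_ne^{-\beta x_n}\Big]\ \ \text{(logit)},\qquad v_t(A)=E\Big[\min_{n\le t}x_n\Big]\ \ \text{(greedy)}. \tag{2}$$

Here $(W_0,\dots,W_t)$ is uniform on the simplex and independent of the beliefs. If $A$ faces several rivals under multinomial logit or greedy choice, its premium is $V_t-v_t(A)$, where $V_t$ depends only on the rivals.

**Proof:** In the Appendix.

Thus $v_t(A)$ is a certainty equivalent that $A$ carries into every comparison. It is computed from an uninterrupted sample of $A$, so the interaction between choice and learning has dropped out.

From now on, let the payoffs $X_0,X_1,\dots$ of an alternative be independent and identically distributed with mean $u$. The payoff $X_0$ is seen before the first choice. A **weighted-average learner** uses

$$x_0=X_0,\qquad x_n=(1-w_n)x_{n-1}+w_nX_n,\qquad 0<w_n\le1, \tag{3}$$

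with the same fixed weights for every alternative. The ordinary average has $w_n=1/(n+1)$. Recency weighting has $w_n=w$.

More generally, call a learning rule *concave* if each $x_n$ is a concave function of $(X_0,\dots,X_n)$. This includes (3), weighted averages of the payoffs and a fixed initial belief, and averages plus a bonus depending on $n$. It also includes versions of (3) that use a larger weight after bad news than after good news.

An alternative $A'$ is a *mean-preserving spread* of $A$ if its payoff is distributed as $X+Z$, where $E[Z\mid X]=0$.

**Theorem 2:** Suppose that the learning rule is concave and that choice is logit or greedy. Let $A'$ be a mean-preserving spread of $A$, and let $B$ be any rival. Then:

i) $v_t(A')\le v_t(A)$, and hence $\pi_t(A',B)\ge\pi_t(A,B)$, in every period.

ii) For a weighted-average learner with logit choice, these inequalities are strict for every $t\ge1$, unless $A'$ and $A$ have the same payoff distribution.

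iii) For every horizon $T$ and every $c_0$, the quantity

$$\int_{c_0}^\infty E_c\,[\,T-N_T\,]\,dc \tag{4}$$

is at least as large for $A'$ as for $A$.

**Proof:** In the Appendix.

Part iii) says that the riskier alternative is rejected at least as often in total, over the subsidies above any given level.

For a weighted-average learner, a sure payoff $u$ has $v_t=u$. Formula (2) also shows that $v_t$ is increasing and concave in the random payoff, and rises one for one with a sure addition. So $-v_t$ is a convex risk measure (Föllmer and Schied, 2002).

Familiar models of risk preference appear as special cases. A greedy learner who remembers only the last payoff has $v_t=E[\min(X_0,\dots,X_t)]$, an instance of Yaari's (1987) dual theory. For logit choice, a constant weight $w$ and bounded payoffs, the ergodic theorem gives

$$\lim_{t\to\infty}v_t=-\frac1\beta\sum_{j\ge0}\log E\big[e^{-\beta w(1-w)^jX}\big].$$

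When $w=1$ this is the certainty equivalent of exponential utility. Evaluated at a normal distribution, the expression is $u-\beta w\sigma^2/(2(2-w))$, the long-run trade-off found by Denrell (2007).

## 5. Alternative Choice Rules

The logit rule is usually adopted for convenience, and one might expect any similar rule to give the same conclusions. The next theorem shows that none does.

**Theorem 3:** Fix any weighted-average learner and any choice rule $p$, and consider all alternatives with bounded payoffs. The following are equivalent.

a) The rule $p$ is logit or greedy.

b) For each $t$ there is a function $v_t$ such that $\pi_t(A,B)=v_t(B)-v_t(A)$ for all $A$ and $B$.

c) Preferences have no cycles of length three: $\pi_t(A,B)$, $\pi_t(B,C)$ and $\pi_t(C,A)$ are never all positive.

d) The learner is risk averse: $\pi_t(A',B)\ge\pi_t(A,B)$ for all $t$, all $A$ and $B$, and all mean-preserving spreads $A'$ of $A$.

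**Proof:** In the Appendix.

For example, a learner who takes ordinary averages and uses a probit rule has cyclic preferences in some period. There is also a period in which added risk makes an alternative more attractive to this learner.

The classical characterizations of the logit rule use choices among three or more options (Luce, 1959; Yellott, 1977). Without learning, every choice rule ranks pairs consistently. Theorem 3 singles out the logit rule from binary choices alone, through the feedback from choice to experience.

Against a sure thing, the *cumulative* premium behaves well for a much wider class of rules. Here the rule may depend on the sample size.

**Theorem 4:** Suppose that the rival is $O$, which pays zero for sure, and that the learning rule is concave. After $n$ choices of $A$, the learner chooses $A$ with probability $p_n(x_n+c)$. Each $p_n$ is a continuous, strictly increasing distribution function with a finite mean, and $1/p_n$ is convex. Then, for every $T$ and $c_0$, a mean-preserving spread of $A$ weakly increases both $\sum_{t<T}\pi_t(A,O)$ and the quantity (4).

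**Proof:** In the Appendix.

The convexity condition holds whenever $p_n$ is log-concave. It covers the probit rule. It also covers normal Thompson sampling with a fixed assumed noise variance $s^2$, for which $p_n(z)=\Phi(z\sqrt{n+1}/s)$.

## 6. Bayesian Updating

It is natural to ask whether the premium is due to naive updating. Suppose that the payoff distribution of $A$ is drawn from a prior known to the learner, and that payoffs are integrable. Let $u$ be the unknown expected payoff and let $\mu=E[u]$. The belief $x_n$ is now the posterior mean after $n$ observations, so $x_0=\mu$. Probabilities are averaged over the prior.

Denrell (2024) shows, for two periods and normal distributions, that most Bayesian beliefs fall below $\mu$ although their mean is $\mu$. Once subsidies are varied, an asymmetry appears for every prior, likelihood and horizon.

**Theorem 5:** A Bayesian learner chooses between $A$ and $O$. In period $t$, after $n$ observations, $A$ is chosen with probability $p_{n,t}(x_n+c)$, where each $p_{n,t}$ is nondecreasing. Then:

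i) In every period, errors against $A$ are at least as frequent in total as errors in its favor:

$$\int P_c\big(x_{N_t}+c<0<u+c\big)\,dc\ \ge\ \int P_c\big(u+c<0<x_{N_t}+c\big)\,dc .$$

ii) If all $p_{n,t}$ equal one choice rule, the premium for $A$ against a sure payoff of $\mu$ is nonnegative in every period.

**Proof:** In the Appendix.

Part i) allows the sampling probability to stay bounded away from zero. It therefore covers learners who merely sample less of an alternative they dislike.

A fully rational learner also values information, and may pay to try an uncertain alternative. The next result gives the exact balance between this motive and the hot stove effect.

**Theorem 6:** A Bayesian learner faces alternatives $A$ and $B$ with prior means $\mu_A$ and $\mu_B$. For each subsidy, the learner maximizes the expected sum of payoffs weighted by $d_t\ge0$, where $D=\sum_td_t<\infty$. The optimal policy is selected measurably in $c$. Then:

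i) For any joint prior,

$$\sum_{t:\,d_t>0}d_t\,\pi_t(A,B)=D(\mu_B-\mu_A).$$

ii) Suppose that the alternatives are independent, that $d_t=\rho^t$ with $0<\rho<1$, and that the learner follows the Gittins index. Then $\pi_t(A,B)=v_t(B)-v_t(A)$ with $v_t(A)=E[\min_{n\le t}G_n]$, where $G_n$ is the index of $A$ after $n$ observations.

iii) In case ii), suppose that the expected payoff of $A$ is uncertain. Its premium against a sure payoff of $\mu_A$ is negative in period 0, nondecreasing in $t$, and positive from some period onward.

**Proof:** In the Appendix.

For example, let $u=\pm1$ with equal probabilities, let one observation reveal $u$, and let $\rho=2/3$. Then $G_0=1/2$. The premium is $-1/2$ in period 0 and $1/4$ in every later period, and the discounted sum is zero.

In case ii), part i) is equivalent to $(1-\rho)\sum_t\rho^tv_t(A)=\mu_A$. This is Weber's (1992) fair-charge identity. Theorem 1 shows that each term in that identity is an observable certainty equivalent.

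## 7. Implications for Understanding Risk Taking

A learner who cares only about expected payoffs can display a complete, transitive and risk-averse ranking of gambles after any number of trials. Consistency of this kind is therefore weak evidence of a concave utility function. The measured risk aversion may instead reflect the learning rate, the sensitivity of choice and the length of experience.

The premium also separates the explanations. At equal means, it is zero for a weighted-average learner who observes every alternative in every period. It is positive from period 1 onward for a weighted-average logit learner who faces a sure thing and observes only what is chosen. For an optimal learner its discounted sum is zero. None of these predictions depends on the shape of the payoff distribution.

The results have limits. The premium aggregates over subsidies, and Section 2 shows that a majority may still take the risk at equal means. Theorem 3 concerns exact consistency, and the violations constructed in its proof may be small. It does not cover rules with a floor on the sampling probability or with noise that depends on sample sizes. We also leave open whether Theorem 4 extends to uncertain rivals.

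## Appendix

Write $q=1-p$. Let $\xi_{ij}$, $i,j\ge0$, be independent of each other and of the beliefs, with a distribution function equal to $p$ at its continuity points. Put

$$z_{ij}=y_j-x_i+\xi_{ij}.$$

Let the learner choose $A$, after $i$ choices of $A$ and $j$ of $B$, exactly when $c>z_{ij}$. Each pair $(i,j)$ is visited at most once. Given the beliefs, this construction has the right choice probabilities for all but countably many $c$. By Fubini's theorem, the exceptions affect no integral over $c$. Define

$$\theta_{n,m}=\min_{0\le j_0\le\dots\le j_n\le m}\ \max_{0\le i\le n}z_{i,j_i}. \tag{5}$$

**Lemma 1:** If $n+m=T-1$, then $N_T>n$ if and only if $c>\theta_{n,m}$. Consequently,

$$\sum_{t<T}\pi_t=\sum_{n+m=T-1}E[\theta_{n,m}],\qquad \int_{c_0}^\infty E_c[T-N_T]\,dc=\sum_{n+m=T-1}E\big[(\theta_{n,m}-c_0)^+\big]. \tag{6}$$

**Proof of Lemma 1:** We have $N_T>n$ exactly when the $(n+1)$th choice of $A$ precedes the $(m+1)$th choice of $B$. If it does, let $j_i$ be the number of choices of $B$ before the $(i+1)$th choice of $A$. Then $j_0\le\dots\le j_n\le m$ and $z_{i,j_i}<c$ for all $i$.

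Conversely, suppose such a sequence exists. By induction on $i$, the $(i+1)$th choice of $A$ comes after at most $j_i$ choices of $B$, because $A$ is chosen if the pair $(i,j_i)$ is reached.

Hence $\sum_{t<T}P_t(c)=\sum_{n+m=T-1}P(\theta_{n,m}<c)$. Integration over $c$ gives (6). ∎

The proof does not require the $\xi_{ij}$ to have the same distribution. Its first assertion also holds if they can be infinite.

Two facts follow directly from (5). Changing each $x_i$ by at most $\ell$ changes $\theta_{n,m}$ by at most $\ell$. Also,

$$\Big|\theta_{n,m}-\Big(\min_{j\le m}y_j-\min_{i\le n}x_i\Big)\Big|\le\max_{i\le n,\,j\le m}|\xi_{ij}|. \tag{7}$$

**Proof of Theorem 1:** Under greedy choice $\xi_{ij}=0$. So (7) gives

$$\theta_{n,m}=\min_{j\le m}y_j-\min_{i\le n}x_i. \tag{8}$$

Under logit choice, condition on the beliefs. Let $E_i$ and $E'_j$ be independent exponential variables with mean one. Give $A$ a clock with successive waiting times $E_ie^{-\beta(x_i+c)}$, and give $B$ one with waiting times $E'_je^{-\beta y_j}$. By lack of memory, after $i$ rings of $A$ and $j$ rings of $B$, the next ring belongs to $A$ with probability $p(x_i+c-y_j)$. The sequence of rings thus has the law of the sequence of choices.

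The $(n+1)$th ring of $A$ precedes the $(m+1)$th ring of $B$ exactly when $c$ exceeds

$$\frac1\beta\log\sum_{i\le n}E_ie^{-\beta x_i}-\frac1\beta\log\sum_{j\le m}E'_je^{-\beta y_j}. \tag{9}$$

By Lemma 1, $\theta_{n,m}$ has the same conditional distribution as (9). The vector $(E_0,\dots,E_n)$ divided by its sum is uniform on the simplex. Hence

$$E[\theta_{n,m}]=v_m(B)-v_n(A)+\gamma_n-\gamma_m,$$

where $\gamma_n=\beta^{-1}E[\log(E_0+\dots+E_n)]$. By (8), the same formula holds for greedy choice with $\gamma_n=0$.

The $\gamma$ terms cancel in the sum over $n+m=T-1$. So (6) gives

$$\sum_{t<T}\pi_t=\sum_{t<T}\big(v_t(B)-v_t(A)\big)$$

for every $T$. Taking differences in $T$ proves the first claim.

With several rivals, which rival is chosen, given that one of them is, does not depend on $x_n$ or $c$. The sequence of choices among the rivals can therefore be generated in advance. Let $b_k$ be the belief about rival $k$ after $m$ such choices. Put $y_m=\beta^{-1}\log\sum_ke^{\beta b_k}$ for logit choice and $y_m=\max_kb_k$ for greedy choice. This reduces the problem to one with two alternatives. ∎

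**Proof of Theorem 2:** Generate the payoffs of $A$ and $A'$ from independent pairs $(X_i,X_i+Z_i)$ with $E[Z_i\mid X_i]=0$. Conditional on all the $X_i$, the payoff vector of $A'$ has mean equal to that of $A$.

The expressions inside the expectations in (2) are concave and nondecreasing in the beliefs. The beliefs are concave in the payoffs, so these expressions are concave in the payoffs. The conditional Jensen inequality gives i).

In the same way, (8) and (9) are convex in the payoffs of $A$. So is the positive part of their excess over $c_0$. Jensen's inequality and (6) give iii).

For ii), beliefs are linear in the payoffs. The function $x\mapsto\log\sum_nW_ne^{-\beta x_n}$ meets its tangent plane only along the direction $(1,\dots,1)$. Equality in i) therefore requires $x'_1-x_1=x'_0-x_0$ almost surely. By (3), this means $Z_1=Z_0$. These variables are independent with mean zero, so both vanish. ∎

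The proof of Theorem 3 uses the fact that beliefs far above the lowest one do not affect (5).

**Lemma 2:** Let $I\subseteq\{0,\dots,n\}$ and $J\subseteq\{0,\dots,m\}$ be nonempty. Suppose that, for some $\bar x$, $\bar y$ and $R>0$:

- $|\xi_{ij}|\le R$ for all $i\le n$ and $j\le m$;
- $|x_i-\bar x|\le R$ for $i\in I$, and $x_i\ge\bar x+5R$ for $i\notin I$;
- $y_j=\bar y$ for $j\in J$, and $y_j\ge\bar y+5R$ for $j\notin J$.

Then (5) is unchanged if $i$ is restricted to $I$ and the $j_i$ are restricted to $J$.

**Proof of Lemma 2:** Subtract $\bar y-\bar x$ from every $z_{ij}$. The result lies in $[-2R,2R]$ if $i\in I$ and $j\in J$. It is at least $3R$ if $i\in I$ and $j\notin J$. It is at most $-4R$ if $i\notin I$ and $j\in J$.

A nondecreasing map from $I$ to $J$ extends to a nondecreasing map from $\{0,\dots,n\}$ to $J$, and the extension has the same maximum. So the unrestricted value is at most the restricted value, which is at most $2R$. An optimal sequence in (5) must then send $I$ into $J$. This gives the reverse inequality. ∎

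**Proof of Theorem 3:** Theorems 1 and 2 show that a) implies b) and d). Clearly b) implies c).

To see that c) implies b), note that $\pi_t(A,B)=-\pi_t(B,A)$. Also, adding a constant to the payoffs of $A$ lowers $\pi_t(A,B)$ by that constant. Suppose that $\pi_t(A,B)+\pi_t(B,C)+\pi_t(C,A)\ne0$ for some triple. By reversing the order we may take the sum to be positive. Adding suitable constants to $B$ and $C$ makes the three terms equal, which contradicts c). So all such sums vanish, and b) holds with $v_t(A)=-\pi_t(A,O)$.

It remains to show that b) and d) both fail if $p$ is neither logit nor greedy.

*Step 1: a sequence that detects the logit rule.* For $k\ge1$ let

$$M_k=k\int p(c)\,q(c)^k\,dc.$$

We claim that this sequence is not constant. The argument is a variant of the classical fact that expected sample maxima determine a distribution (Chan, 1967).

Let $\nu$ be the image of the finite measure $p(c)q(c)\,dc$ under $q$. Then $M_k=k\int s^{k-1}\nu(ds)$. If $M_k=M_1$ for all $k$, then $\nu$ has the moments of $M_1$ times Lebesgue measure on $[0,1]$, and so equals that measure.

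If $M_1=0$, then $pq=0$ almost everywhere and $p$ is greedy. If $M_1>0$, then for $0<s<s'<1$ the set $\{c:s\le p(c)<s'\}$ has length

$$M_1\int_s^{s'}\frac{dr}{r(1-r)}.$$

The quantile function of $p$ is therefore $M_1\log(s/(1-s))$ plus a constant. The constant is zero by symmetry, so $p$ is logit. This proves the claim.

*Step 2: the effect of a spread against a constant rival.* Fix $\ell>0$, and let $S_0,S_1,\dots$ be independent fair signs. Let $x^*$ be the beliefs that (3) produces from the payoffs $\ell S_i$. Writing (5) as a function of the two belief sequences, define

$$\kappa_n(k)=E\big[\theta_{n,k-1}(x^*,0)-\theta_{n,k-1}(0,0)\big].$$

Then $|\kappa_n(k)|\le\ell$ and $\kappa_0(k)=0$.

When all beliefs are zero, $\theta_{0,k-1}<c\le\theta_{1,k-1}$ means that $A$ is chosen exactly once before the $k$th choice of $B$. This has probability $k\,p(c)q(c)^k$ for almost every $c$. Hence

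$$E[\theta_{1,k-1}(0,0)]-E[\theta_{0,k-1}(0,0)]=M_k.$$

Now consider $\theta_{1,k-1}(x^*,0)+\min(x^*_0,x^*_1)$. Given $S_0=S_1$, the two beliefs are equal, and its mean is $E[\theta_{1,k-1}(0,0)]$. Given $S_0\ne S_1$, the beliefs differ by $2\ell w_1$. By Lemma 2 and dominated convergence, using (7), its mean then tends to $E[\theta_{0,k-1}(0,0)]$ as $\ell\to\infty$.

Since $E[\min(x^*_0,x^*_1)]=-\ell w_1/2$, it follows that for each $k$,

$$\kappa_1(k)-\frac{\ell w_1}{2}\ \longrightarrow\ -\frac{M_k}{2}\qquad(\ell\to\infty).$$

By Step 1, we can fix $\ell$ so large that $\kappa_1(k)$ is not constant in $k$.

*Step 3: the alternatives.* Let $U$ be uniform on $[1,2]$, let $L>0$, and let $0<\delta<1$.

- $A$ pays 0 with probability $\delta$, and $-LU$ otherwise.
- $A'$ is obtained from $A$ by replacing the payoff 0 with $\pm\ell$, using an independent fair sign.
- $B_\eta$ pays 0 with probability $\eta$, and $-LU$ otherwise. We use $\eta=0$ and $\eta=1/2$.

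All payoffs are bounded, and $A'$ is a mean-preserving spread of $A$. Use the same underlying random variables for $A$ and $A'$, and for every $L$. Then $|x'_i-x_i|\le\ell$, while $x_i$ and $y_j$ are proportional to $L$.

Unless $X_0,\dots,X_n$ are all zero, the minimum of $x_0,\dots,x_n$ is almost surely attained only once. To see this, condition on which payoffs are zero. The minimum is negative. Suppose that $x_i<0$ and $i<i'$. By (3), $x_{i'}$ equals $r x_i$ plus a linear function of later payoffs, where $0\le r<1$. So $x_i-x_{i'}$ is a nontrivial linear function of independent continuous variables, and it is almost surely nonzero.

The same holds for the rival. Thus the minimum of $y_0,\dots,y_m$ is attained $m+1$ times if all its payoffs are zero, which has probability $\eta^{m+1}$. Otherwise it is attained once.

*Step 4: the limit of large $L$.* Let $I$ and $J$ be the sets on which these two minima are attained. They do not depend on $L$. Almost surely, for all large $L$, Lemma 2 applies to both $x$ and $x'$, with $R=\max(\ell,\max|\xi_{ij}|)$. Write $\theta'$ for the threshold of $A'$.

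If $X_0,\dots,X_n$ are not all zero, then $I=\{i\}$ is a single point, and $\theta'_{n,m}-\theta_{n,m}=-(x'_i-x_i)$ for large $L$. The right side does not depend on $L$. It has mean zero given the payoffs of $A$, because the signs are independent of those payoffs.

If $X_0,\dots,X_n$ are all zero, which has probability $\delta^{n+1}$, the limiting difference has conditional mean $\kappa_n(|J|)$.

The difference is bounded by $\ell$ in all cases. Therefore

$$\lim_{L\to\infty}E[\theta'_{n,m}-\theta_{n,m}]=\delta^{n+1}K^\eta_n(m),$$

where

$$K^\eta_n(m)=\kappa_n(1)+\eta^{m+1}\big(\kappa_n(m+1)-\kappa_n(1)\big).$$

Here $|K^\eta_n|\le\ell$ and $K^\eta_0=0$. Subtracting (6) at $T=t$ from (6) at $T=t+1$, we obtain for $t\ge2$

$$\lim_{L\to\infty}\big[\pi_t(A',B_\eta)-\pi_t(A,B_\eta)\big]=\delta^2\big[K^\eta_1(t-1)-K^\eta_1(t-2)\big]+e,\qquad|e|\le2t\ell\delta^3. \tag{10}$$

*Step 5: conclusion.* For $\eta=1/2$, the sequence $K^\eta_1(m)$ starts at $\kappa_1(1)$ and converges to $\kappa_1(1)$. By Step 2 it is not constant, so it must decrease somewhere. Fix $t\ge2$ for which the bracket on the right of (10) is negative. For $\eta=0$, that bracket is zero.

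Choose $\delta$ small and then $L$ large. We get

$$\pi_t(A',B_{1/2})-\pi_t(A,B_{1/2})<\min\big\{0,\ \pi_t(A',B_0)-\pi_t(A,B_0)\big\}.$$

The spread lowers the premium against $B_{1/2}$, so d) fails. Its effect depends on the rival, so b) fails. ∎

**Proof of Theorem 4:** Put $r_i=1/p_i-1$. This function is convex, continuous and strictly decreasing from $\infty$ to 0. Give $A$ a clock with waiting times $E_i\,r_i(x_i+c)$, and give $O$ one with waiting times $E'_j$. After $i$ rings of $A$, the next ring belongs to $A$ with probability $p_i(x_i+c)$, as required.

As in the proof of Theorem 1, $\theta_{n,m}$ has the conditional distribution of the unique root $c$ of

$$\sum_{i\le n}E_i\,r_i(x_i+c)=\sum_{j\le m}E'_j .$$

The root is decreasing in each $x_i$. Its epigraph is the set of $(x,c)$ at which the left side is at most the right side, and this set is convex. The root is therefore convex in the beliefs. Being also decreasing in them, it is convex in the payoffs. Apply the conditional Jensen inequality as in the proof of Theorem 2, and use (6). ∎

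**Proof of Theorem 5:** Use the construction of Lemma 1, giving $\xi_{ij}$ the distribution function $p_{i,i+j}$, possibly with mass at $\pm\infty$. For $n<t$, we have $N_t>n$ exactly when $c>\theta_n$, where $\theta_n=\theta_{n,t-1-n}$. This threshold depends only on $x_0,\dots,x_n$ and the $\xi_{ij}$.

Let $\zeta$ be any real random variable independent of everything else. Then

$$1\{x_{N_t}+c>\zeta\}-1\{\mu+c>\zeta\}=\sum_{n<t}1\{c>\theta_n\}\Big(1\{x_{n+1}+c>\zeta\}-1\{x_n+c>\zeta\}\Big).$$

The integral over $c$ of the $n$th term is

$$\min(x_{n+1},\zeta-\theta_n)-\min(x_n,\zeta-\theta_n),$$

read as zero if $\theta_n=\infty$. The integral of its absolute value is at most $|x_{n+1}-x_n|$.

Posterior means form a martingale, and the minimum is concave. Conditioning on $x_0,\dots,x_n$, the $\xi_{ij}$ and $\zeta$ shows that this integral has nonpositive mean. Hence

$$\int\Big[P_c(x_{N_t}+c>\zeta)-P(\mu+c>\zeta)\Big]dc\le0. \tag{11}$$

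For i), take $\zeta=0$. Since $\int[P(u+c>0)-1\{\mu+c>0\}]\,dc=E[u]-\mu=0$, we may replace $\mu$ by $u$ in (11). Cancelling the event on which both $u+c$ and $x_{N_t}+c$ are positive gives i).

For ii), let $\zeta$ have distribution function $p$, so that $E[\zeta]=0$. The first probability in (11) is then $P_t(c)$ for almost every $c$. So $\pi_t(A,O)\ge-\mu$. Raising the sure payoff from 0 to $\mu$ adds $\mu$ to the premium. ∎

**Proof of Theorem 6:** Let $V(c)$ be the optimal value. The value of each policy is affine in $c$, with slope equal to its expected weighted number of choices of $A$. So $V$ is convex and Lipschitz, and $\sum_td_tP_t(c)=V'(c)$ for almost every $c$.

Always choosing $A$ yields $D(\mu_A+c)$. Imagine that payoffs $X$ and $Y$ are drawn for both alternatives in every period. No policy earns more in a period than $\max(X+c,Y)$. Hence

$$0\le V(c)-D(\mu_A+c)\le D\,E\big[(Y-X-c)^+\big]\longrightarrow0\qquad(c\to\infty).$$

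Similarly, $V(c)\to D\mu_B$ as $c\to-\infty$. Tonelli's theorem, applied on each half-line, gives

$$\sum_td_t\pi_t=\int_0^\infty(D-V')\,dc-\int_{-\infty}^0V'\,dc=\big(V(0)-D\mu_A\big)-\big(V(0)-D\mu_B\big).$$

This proves i).

Let $\mathcal F_n$ be the information in the first $n$ payoffs of $A$. The Gittins index is

$$G_n=\operatorname*{ess\,sup}_{\tau\ge1}\ \frac{E\big[\sum_{s<\tau}\rho^sx_{n+s}\mid\mathcal F_n\big]}{E\big[\sum_{s<\tau}\rho^s\mid\mathcal F_n\big]},$$

where $\tau$ ranges over stopping times for $(\mathcal F_{n+s})_{s\ge0}$. For independent alternatives, it is optimal to choose one with the highest index (Gittins, 1979; Weber, 1992).

A subsidy adds $c$ to the index. The index is integrable, since $|G_n|\le E[\,|u|\mid\mathcal F_n]/(1-\rho)$. The learner is thus greedy with respect to the indices, and Theorem 1 gives ii).

For iii), the premium is $\mu_A-E[\min_{n\le t}G_n]$, which is nondecreasing in $t$. Since $x_n\to u$ almost surely and $u$ is not constant, $P(x_n<\mu_A)>0$ for some $n\ge1$. Take $\tau=n$ on this event and $\tau=\infty$ otherwise. The martingale property gives

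$$E\Big[\sum_{s<\tau}\rho^s(x_s-\mu_A)\Big]=\frac{\rho^n}{1-\rho}\,E\big[(\mu_A-x_n)^+\big]>0.$$

Hence $G_0>\mu_A$, and the premium in period 0 is negative. By i) the discounted premia sum to zero, so some premium is positive. By monotonicity, so are all later ones. ∎
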